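\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE EXACT CONSTANT IN THE MOMENT ESTIMATE}\\
\vspace{3mm}
{\bf FOR POLYNOMIAL MARTINGALES}\\
\vspace{6mm}
{\bf Abstract.}
\end{center}

Let $Q=\sum_{i_1<\dots<i_d\le n} b(\vec i)\,\xi(i_1,1)\cdots\xi(i_d,d)$, where the
coefficients are non-random with $\sum b^2(\vec i)=1$, and the $\xi(i,m)$ are martingale
differences of $L(dp)$ norm at most one. For every $d\ge1$ and every real $p\ge2$ we prove that the
best bound on the $L(p)$ norm of $Q$ valid for all $n$ is exactly $\binom{dp-1}{d}^{1/2}$.
It replaces the bound $\gamma(d)(p/\ln p)^d$ of Ostrovsky and Sirota, and it cannot be lowered even for
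a single stationary, uniformly mixing sequence of differences. For each fixed $n\ge d$ we show that
the square of the best bound equals
$\binom nd\prod_{k=1}^d\frac{dp-k}{n-d+\tau dp}$ for some $\tau\in[1/2,3]$.

\section{Introduction. Notation. Statement of the problem. Summary of results.}

Fix an integer $d\ge1$ and a filtration $F(0)\subset F(1)\subset\cdots$. For each
$m=1,\dots,d$ let $\xi(i,m)$, $i\ge1$, be real martingale differences: $\xi(i,m)$ is integrable and
$F(i)$-measurable, and $\E[\xi(i,m)\mid F(i-1)]=0$. Let $I(d,n)$ be the set of all
$\vec i=(i_1,\dots,i_d)$ with $1\le i_1<\dots<i_d\le n$. A non-random real array $b$ on $I(d,n)$
defines the {\it polynomial martingale}
\begin{equation}
Q(d,n,b)=\sum_{\vec i\in I(d,n)}b(\vec i)\,\xi(\vec i),\qquad
\xi(\vec i)=\prod_{m=1}^d\xi(i_m,m).
\end{equation}
As in \cite{OS}, we write
$$
|\eta|_p=(\E|\eta|^p)^{1/p},\qquad \|b\|^2=\sum_{\vec i}b^2(\vec i),\qquad
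\mu_m(p)=\sup_i|\xi(i,m)|_p .
$$
We also put $(n)_k=n(n-1)\cdots(n-k+1)$ and $\binom xk=(x)_k/k!$ for real $x$.

\vspace{3mm}
{\bf The problem is to find, for $p\ge2$ and $n\ge d$, the least constant $K(p;d,n)$ such that}
\begin{equation}\label{problem}
|Q(d,n,b)|_p\le K(p;d,n)\,\|b\|\prod_{m=1}^d\mu_m(dp)
\end{equation}
{\bf for all filtrations, all martingale differences and all $b$.}
\vspace{3mm}

Ostrovsky \cite{O} obtained $K(p;d,n)\le C(d)p^d$. The main result of Ostrovsky and Sirota
\cite[Theorem 2.1]{OS}, which rests on Os\c{e}kowski's form of the Burkholder--Rosenthal inequality
\cite{Os}, is
\begin{equation}\label{old}
K(p;d,n)\le\gamma(d)\Big(\frac p{\ln p}\Big)^d,\qquad
\gamma(d)=K_{Os}^d\,\frac{d^d}{d!},\quad K_{Os}\approx15.79 .
\end{equation}
The order in $p$ is described there as non-improvable, and the estimate is used again in \cite{OS2}.

A better tool for (\ref{problem}) is the inequality of Rio \cite{Rio}:
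\begin{equation}\label{rio}
|X+Y|_q^2\le|X|_q^2+(q-1)|Y|_q^2\qquad\mbox{if } q\ge2,\ \E[Y\mid X]=0 .
\end{equation}
It gives $K(p;1,n)\le\sqrt{p-1}$. Inserted into the induction of \cite{O}, it gives without difficulty
$K^2(p;d,n)\le\binom{dp-1}d$. We regard this consequence of (\ref{rio}) as the benchmark to be improved.
The factor $q-1$ in (\ref{rio}) is known to be optimal, and we claim no novelty for the constant
$\sqrt{p-1}$ in degree one. For $d\ge2$, however, the induction alternates (\ref{rio}) with H\"older's
inequality at $d$ different exponents, and it is not clear that one martingale can make all these steps
sharp at once.

{\it We prove that, for all $d\ge1$, $p\ge2$ and $n\ge d$,}
\begin{equation}\label{ann}
\binom{dp-1}{d}\frac{(n)_d}{(n-d+3dp)^d}\ \le\ K^2(p;d,n)\ \le\
\binom{dp-1}{d}\frac{(n)_d}{(n-d+dp/2)^d},
\end{equation}
{\it and consequently}
\begin{equation}\label{exact}
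\sup_nK(p;d,n)=\binom{dp-1}{d}^{1/2}\le\Big(\frac{d^d}{d!}\Big)^{1/2}p^{d/2}.
\end{equation}

Thus the constant that is uniform in $n$ is found exactly. The upper bound in (\ref{ann}) is strictly
below the benchmark for every finite $n$, apart from the trivial case $d=1$, $p=2$. The lower bound has the same form,
with $3$ in place of $1/2$. To our knowledge, both bounds in (\ref{ann}), and the equality (\ref{exact})
for $d\ge2$, are new. The upper bound comes from a version of (\ref{rio}) with a remainder term. The lower bound comes
from differences built from powers of one positive martingale, and from a duality argument which selects the
coefficients.

Section 2 proves these results and extends (\ref{exact}) to unequal H\"older exponents. Section 3 treats independent rows and
stationary sequences. Section 4 finds the exponent of the worst tail under a Weibull-type condition, and
Section 5 contains complements.

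Inequality (\ref{rio}) belongs to the theory of $2$-uniform smoothness; see Ball, Carlen and Lieb
\cite{BCL}, Pinelis \cite{Pin}, and Ricard and Xu \cite{RX}. Its analogue for stochastic integrals goes
back to Zakai \cite{Z}; see also \cite{PR}. Iterated integrals of a continuous martingale are estimated through the
quadratic variation, which is a different normalization, by Carlen and Kr\'ee \cite{CK}.

\section{Main result: exact moment estimate for polynomial martingales.}

We allow each row its own exponent. Let $\vec p=(p_1,\dots,p_d)$ consist of finite positive numbers with
$\sum_m1/p_m=1/p\le1/2$. Put
\begin{equation}
\theta_k=\sum_{m=1}^k\frac1{p_m},\qquad q_k=\frac1{\theta_k},\qquad \Pi_k=\prod_{j=1}^k(q_j-1),
\end{equation}
with $\theta_0=0$, $q_0=\infty$, $\Pi_0=1$. Then $q_1>\dots>q_d=p\ge2$. Let $K(\vec p;n)$ be the least constant in
$$
|Q(d,n,b)|_p\le K(\vec p;n)\,\|b\|\prod_{m=1}^d\mu_m(p_m).
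$$
It is non-decreasing in $n$, because $b$ can be extended by zeros.
Throughout the paper $r=dp$. Problem (\ref{problem}) is the case $p_1=\dots=p_d=r$, in which
$\theta_k=k/r$ and $\Pi_d=\binom{r-1}d$.

\head{Theorem 2.1.} {\it For every $\vec p$ as above,}
\begin{equation}\label{T1}
\sup_nK^2(\vec p;n)=\lim_{n\to\infty}K^2(\vec p;n)=\prod_{k=1}^d(q_k-1).
\end{equation}
{\it In particular, (\ref{exact}) holds.}

\head{Theorem 2.2.} {\it For all $d\ge1$, $p\ge2$ and $n\ge d$,}
\begin{equation}\label{T2}
\binom{r-1}{d}\frac{(n)_d}{(n-d+3r)^d}\ \le\ K^2(p;d,n)\ \le\
\binom{r-1}{d}\frac{(n)_d}{(n-d+r/2)^d}.
\end{equation}
{\it The lower bound holds already for a single sequence, $\xi(i,m)=\xi(i)$, of bounded and
conditionally symmetric differences.}

\head{Proof of both theorems.} Steps 1 and 2 give the upper bounds, and steps 3--6 give the lower bounds.

\head{1. Rio's inequality with a remainder.}

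\head{Lemma 2.1.} {\it Let $q\ge2$, $X,Y\in L(q)$ and $\E[Y\mid X]=0$. Put $x=|X|_q$, $y=|Y|_q$,
$z=|X+Y|_q$. Then}
\begin{equation}\label{rem}
z^2+\frac{q-2}2\,(z-x)^2\le x^2+(q-1)y^2 .
\end{equation}

{\it Proof.} If $x=0$, then $z=y$ and (\ref{rem}) follows from $q/2\le q-1$. Let $x>0$, and put $s=q-1$,
$\kappa=(q-2)/2$. The function $f(t)=\E|X+tY|^q$ is convex and of class $C^2$, and $f'(0)=0$. So $f'\ge0$
on $[0,1]$. As in the usual proof of (\ref{rio}), H\"older's inequality gives
$$
f''(t)=q(q-1)\,\E\big[|X+tY|^{q-2}Y^2\big]\le q(q-1)\,y^2f(t)^{1-2/q}.
$$
Multiplying by $2f'$ and integrating, we get $(f')^2\le q^2y^2\big(f^{2-2/q}-f(0)^{2-2/q}\big)$.
For the non-decreasing function $g=f^{1/q}$ this reads
\begin{equation}\label{ode}
(g')^2\le y^2\big(1-(x/g)^{2s}\big).
\end{equation}
Next,
\begin{equation}\label{elem}
1-(1+v)^{-s}\le\frac{sv}{1+(s+1)v/2},\qquad v\ge0 .
\end{equation}
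Indeed, the function $\big(1-(1+v)^{-s}\big)\big(1+(s+1)v/2\big)-sv$ and its derivative vanish at zero,
and its second derivative is $-\frac12s(s^2-1)v(1+v)^{-s-2}\le0$.

If $z=x$, there is nothing to prove. Otherwise let $t_0\in[0,1)$ be the last point at which $g=x$. On $(t_0,1]$,
(\ref{ode}) and (\ref{elem}) with $v=g^2/x^2-1$ give
$$
(g')^2\Big(\frac{g^2}{g^2-x^2}+\kappa\Big)\le sy^2 .
$$
The left side is the squared speed of the plane curve
$t\mapsto\big(\sqrt{g^2-x^2},\sqrt\kappa\,(g-x)\big)$. This curve is continuous on $[t_0,1]$ and starts at the origin.
Its endpoint therefore lies within distance $\sqrt s\,y$ of the origin, which is (\ref{rem}). \hfill$\Box$

\head{2. Induction on the degree and on the length.} By homogeneity we may assume $\mu_m(p_m)\le1$ for all $m$. Fix numbers
\begin{equation}\label{ak}
a_1\ge\dots\ge a_d\ge0,\qquad a_k\le k(q_k-2)/2,
\end{equation}
and put
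$$
w_k(n)=\prod_{j=1}^k\Big(1+\frac{a_j}{n-k+j}\Big),\qquad w_0(n)=1.
$$
Let $Q(k,n,b)$ be the polynomial of degree $k$ formed from the first $k$ rows; for $k=0$ it is a constant.
We claim that, for $0\le k\le d$, $n\ge k$ and every $b$,
\begin{equation}\label{ind}
w_k(n)\,|Q(k,n,b)|_{q_k}^2\le\Pi_k\|b\|^2 .
\end{equation}

For $k=0$ this is an identity. Let $n\ge k\ge1$, and assume (\ref{ind}) for $(k-1,n-1)$ and, if $n>k$, for $(k,n-1)$.
Separating the terms with $i_k=n$, write $Q(k,n,b)=X+Y$ with
$$
X=Q(k,n-1,b'),\qquad Y=Q(k-1,n-1,b'')\,\xi(n,k).
$$
Here $\|b\|^2=\|b'\|^2+\|b''\|^2$ and $\E[Y\mid X]=0$. Let $x,y,z$ be the $L(q_k)$ norms of $X$, $Y$, $X+Y$.
Put $\omega=w_{k-1}(n-1)$, so that $w_k(n)=\omega(1+a_k/n)$.

Since $1/q_k=1/q_{k-1}+1/p_k$, H\"older's inequality gives $y\le|Q(k-1,n-1,b'')|_{q_{k-1}}$. By the induction
hypothesis, Lemma 2.1 and (\ref{ak}),
\begin{equation}\label{second}
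\Pi_k\|b''\|^2\ge\omega(q_k-1)y^2\ge\omega\Big[z^2-x^2+\frac{a_k}k(z-x)^2\Big].
\end{equation}
If $n=k$, then $x=0$ and (\ref{second}) gives (\ref{ind}). Let $N=n-k>0$. Since the $a_j$ are non-increasing,
\begin{align*}
\frac{w_k(n-1)}\omega&=\frac{N+a_1}N\prod_{j=1}^{k-1}\frac{N+j+a_{j+1}}{N+j+a_j}\\
&\ge\frac{N+a_1}N\prod_{j=1}^{k-1}\frac{N+a_{j+1}}{N+a_j}=1+\frac{a_k}N .
\end{align*}
Hence $\Pi_k\|b'\|^2\ge\omega(1+a_k/N)x^2$. Add this to (\ref{second}) and use the Cauchy--Schwarz inequality with $N+k=n$:
$$
\Pi_k\|b\|^2\ge\omega\Big[z^2+a_k\Big(\frac{x^2}N+\frac{(z-x)^2}k\Big)\Big]
\ge\omega\Big(1+\frac{a_k}n\Big)z^2 .
$$
This proves (\ref{ind}).

The choice $a_k=0$ gives $K^2(\vec p;n)\le\Pi_d$. For equal exponents the choice $a_k=r/2-k$ satisfies
(\ref{ak}), and then $w_d(n)=(n-d+r/2)^d/(n)_d$. This is the upper bound in (\ref{T2}).

\head{3. The example.} Let $\eps_1,\eps_2,\dots$ be independent symmetric signs with their natural filtration,
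and let $h_j\in(0,1]$. Define
\begin{equation}\label{ex}
Z_0=1,\qquad Z_i=\prod_{j=1}^i(1+h_j\eps_j),\qquad \xi(i,m)=Z_{i-1}^{1/p_m}\,\eps_i .
\end{equation}
These differences are bounded for $i\le n$ and conditionally symmetric. They do not depend on $m$ when the exponents are equal.
Since $\E Z_i=1$, we have $\mu_m(p_m)=1$, and the variable $G=Z_n^{1-1/p}$ has norm one in $L(p/(p-1))$.
Put $e(\vec i)=\E[\xi(\vec i)G]$. By H\"older's inequality,
\begin{equation}\label{dual}
|Q(d,n,b)|_p\ge\E[Q(d,n,b)\,G]=\sum_{\vec i}b(\vec i)e(\vec i).
\end{equation}

The numbers $e(\vec i)$ can be computed. For $j\le n$ let $k=k(j)$ be the number of indices $m$ with $i_m\le j$.
The factor $1+h_j\eps_j$ enters $\xi(\vec i)G$ with the exponent
$$
\sum_{m>k}\frac1{p_m}+1-\frac1p=1-\theta_k .
$$
By independence, $e(\vec i)$ is a product of $n$ positive factors. The $j$-th factor is
\begin{equation}\label{AB}
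\begin{array}{ll}
A_j(k)=\E(1+h_j\eps_j)^{1-\theta_k}&\mbox{if } j\notin\{i_1,\dots,i_d\},\\[1mm]
B_j(k)=\E\big[\eps_j(1+h_j\eps_j)^{1-\theta_k}\big]&\mbox{if } j=i_k,
\end{array}
\end{equation}
where $k=k(j)$. Note that $A_j(0)=1$.

The same rule defines a product for each $\vec i\in I(k,n)$, $k\le d$. Let $S_k(n)$ be the sum of the squares of
these products. Then $S_0(n)=1$, $S_k(k-1)=0$ for $k\ge1$, and, according as $i_k<n$ or $i_k=n$,
\begin{equation}\label{rec}
S_k(n)=A_n^2(k)S_k(n-1)+B_n^2(k)S_{k-1}(n-1),\qquad n\ge k\ge1 .
\end{equation}
Taking $b=e/\|e\|$ in (\ref{dual}), we obtain
\begin{equation}\label{KS}
K^2(\vec p;n)\ge|Q(d,n,b)|_p^2\ge S_d(n).
\end{equation}

\head{4. A two-point estimate.}

\head{Lemma 2.2.} {\it Let $0<\theta\le1/2$, $0<h\le1$, $\alpha=1-\theta$, $u=h^2$, and let $\eps$ be a symmetric sign. Put}
$$
A=\E(1+h\eps)^\alpha,\quad B=\E[\eps(1+h\eps)^\alpha],\quad
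\beta=\frac\theta\alpha B^2,\quad c=\frac{1-2\theta}{2\alpha}.
$$
{\it Then $0<A<1$, $\ \beta\ge\theta\alpha u$ and $A^2+\beta\ge1-c\,\theta u^2$.}
\vspace{2mm}

{\it Proof.} Strict concavity gives $A<1$. Since $\binom\alpha j>0$ for odd $j$, the binomial series gives
$B\ge\alpha h$, and so $\beta\ge\theta\alpha u$. Since $1\le2\alpha<2$, all the coefficients $\binom{2\alpha}{2j}$ are non-negative. Hence
$$
A^2+B^2=\E(1+h\eps)^{2\alpha}\ge1+\alpha(1-2\theta)u .
$$
Also
$$
A^2-B^2=(1-u)^{1-\theta}\ge(1-u)(1+\theta u)=1-\alpha u-\theta u^2 .
$$
Insert these two bounds into the identity
$$
A^2+\beta=\frac1{2\alpha}(A^2+B^2)+c\,(A^2-B^2).
$$
The constant terms add up to one, and the terms linear in $u$ cancel. \hfill$\Box$

\vspace{2mm}
Put $s_k(n)=S_k(n)/\Pi_k$. Since $q_k-1=(1-\theta_k)/\theta_k$, the recursion (\ref{rec}) becomes
\begin{equation}\label{srec}
s_k(n)=A^2s_k(n-1)+\beta\,s_{k-1}(n-1),
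\end{equation}
where $A$ and $\beta$ are those of Lemma 2.2 for $\theta=\theta_k$ and $h=h_n$.

\head{5. The lower bound in Theorem 2.1.} Take all $h_j$ equal to one number $h\in(0,1)$. The coefficients in
(\ref{srec}) then do not depend on $n$, and $A<1$. By induction on $k$, the limits $s_k(\infty)$ exist and satisfy
$s_k(\infty)=s_{k-1}(\infty)\,\beta/(1-A^2)$. By Lemma 2.2 and the inequality $1-2\theta\le\alpha^2$,
$$
\frac{1-A^2}\beta\le1+\frac{cu}\alpha\le1+\frac u2 .
$$
Therefore
\begin{equation}\label{consth}
\lim_{n\to\infty}S_d(n)\ge\Pi_d\,(1+h^2/2)^{-d}.
\end{equation}
Use (\ref{KS}) and let $h\to0$. This completes the proof of Theorem 2.1.

\head{6. The lower bound in Theorem 2.2.} Let the exponents be equal, and take $h_j^2=\min(1,3r/j)$. We show by induction that
$$
s_k(n)\ge t_k(n):=\frac{(n)_k}{(n-k+3r)^k},\qquad 0\le k\le d .
$$
Both sides equal one for $k=0$, and both vanish for $n=k-1$. Let $n\ge k\ge1$, and put
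$$
\theta=k/r,\qquad \rho=r/n,\qquad u=h_n^2=\min(1,3\rho),\qquad M=n-k+3r .
$$
Then
\begin{align*}
\frac{t_{k-1}(n-1)}{t_k(n)}&=\frac Mn=1+(3-\theta)\rho,\\
\frac{t_k(n-1)}{t_k(n)}&=\frac{n-k}n\Big(\frac M{M-1}\Big)^k
\ge\frac{n-k}n\Big(1+\frac kM\Big)=1-\frac{3rk}{nM}.
\end{align*}
Since $M\ge\max(n,3r)$, we have $3rk/(nM)\le\theta\rho u$. Now apply (\ref{srec}), the induction hypothesis, Lemma 2.2
and the inequality $u\le3\rho$:
\begin{align*}
\frac{s_k(n)}{t_k(n)}&\ge A^2(1-\theta\rho u)+\beta\big(1+(3-\theta)\rho\big)\\
&\ge1-c\,\theta u^2-\theta\rho u+\theta\alpha(3-\theta)\rho u\\
&\ge1+\theta\rho u\,\big[\alpha(3-\theta)-1-3c\big].
\end{align*}
The bracket is non-negative, because $\theta\le1/2$ and
$$
2\alpha\big[\alpha(3-\theta)-1-3c\big]=1-6\theta+10\theta^2-2\theta^3=(1-3\theta)^2+\theta^2(1-2\theta).
$$
So $S_d(n)\ge\Pi_d\,t_d(n)$, and (\ref{KS}) completes the proof of Theorem 2.2. \hfill$\Box$

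\head{Remark 2.1. Joint order in $p$, $d$ and $n$.} By (\ref{T2}) and continuity,
$$
K^2(p;d,n)=\binom nd\prod_{k=1}^d\frac{r-k}{n-d+\tau r}\qquad\mbox{for some }\tau\in[1/2,3].
$$
We have $(n/d)^d\le\binom nd\le(en/d)^d$ and $r/2\le r-k\le r$. Moreover, $n-d+\tau r$ lies between
$\frac12\max(n,r)$ and $4\max(n,r)$. Hence
$$
\tfrac18\min(p,n/d)\le K^{2/d}(p;d,n)\le2e\min(p,n/d).
$$

\head{Remark 2.2. Rate of convergence.} Let $\Delta_n=1-K^2(p;d,n)/\binom{r-1}d$. Expanding (\ref{T2}) in $1/n$ gives
$$
\frac{d(r-d-1)}2\le\liminf_{n\to\infty}n\Delta_n\le\limsup_{n\to\infty}n\Delta_n\le3dr .
$$
Unless $d=1$ and $p=2$, the constant (\ref{exact}) is thus approached at the exact rate $1/n$. By (\ref{T2}) it is then not
attained for any finite $n$.

\head{Remark 2.3.} By (\ref{exact}), the order $(p/\ln p)^d$ in (\ref{old}) is not optimal. The Poisson example
in \cite[Section 5]{OS} does not contradict this. It is a single product of independent factors, and its $L(p)$ norm
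becomes one after division by $\prod_m\mu_m(p)$.

\section{Independent and stationary cases.}

When the rows are independent, moments of order $p$ suffice, and the constant changes.

\head{Theorem 3.1.} {\it Let $p\ge2$. Suppose that the $d$ sequences of martingale differences
$\xi(\cdot,1),\dots,\xi(\cdot,d)$ are mutually independent. Then}
\begin{equation}\label{indep}
|Q(d,n,b)|_p\le(p-1)^{d/2}\,\|b\|\prod_{m=1}^d\mu_m(p).
\end{equation}
{\it No smaller constant is valid for all $n$ in this class.}

\head{Proof.} In step 2, independence gives
$|Y|_p=|Q(k-1,n-1,b'')|_p\,|\xi(n,k)|_p$. So the same induction works with every $q_k$ replaced by $p$ and with $a_k=0$.

For the converse take $n=dN$. In row $m$, at the times $(m-1)N+1,\dots,mN$, place an independent copy of the
example of step 5 for degree one and length $N$. Put zeros elsewhere, and use the filtration generated by all the rows.
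Let $b$ be the tensor product of the $d$ coefficient vectors. Then $\|b\|=1$, and $Q$ is a product of $d$
independent copies of the sum of degree one. By (\ref{consth}), its $L(p)$ norm tends to $(p-1)^{d/2}$ as
$N\to\infty$ and then $h\to0$. \hfill$\Box$

\vspace{3mm}
In particular, (\ref{indep}) applies when all the $\xi(i,m)$ are independent, which is the setting of
\cite[Theorem 3.1]{OS}. We do not claim that the constant is optimal in that smaller class.

Stationarity and mixing, on the other hand, do not lower the constant (\ref{exact}).

\head{Theorem 3.2.} {\it Let $d\ge1$, $p\ge2$ and $C<\binom{dp-1}d^{1/2}$. There is a strictly stationary,
geometrically $\varphi$-mixing sequence $\xi(i)$ of conditionally symmetric martingale differences with
$|\xi(i)|_{dp}=1$, and there are $n$ and $b$ with $\|b\|=1$, such that}
$$
\Big|\sum_{\vec i\in I(d,n)}b(\vec i)\,\xi(i_1)\cdots\xi(i_d)\Big|_p>C .
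$$

\head{Proof.} By step 5, choose $h\in(0,1)$, $n$ and $b$ with $\|b\|=1$ so that the polynomial $Q^0$ of the example
(\ref{ex}), with $h_j=h$ and $p_m=r$, has $|Q^0|_p>C$.

Let $\eps_i$, $i\in\mathbb Z$, be independent symmetric signs. Let $\chi_i$, $i\in\mathbb Z$, be independent of each other and of
the signs, with $\Prob(\chi_i=1)=\delta=1-\Prob(\chi_i=0)$, $0<\delta<1$. Let $F(i)$ be generated by
$\eps_j,\chi_j$, $j\le i$. Define
$$
W_i=\begin{cases}1,&\chi_i=1,\\ W_{i-1}(1+h\eps_i),&\chi_i=0,\end{cases}
\qquad\quad \xi(i)=W_{i-1}^{1/r}\,\eps_i .
$$
Almost surely there is a last $j\le i$ with $\chi_j=1$, so $W_i$ is well defined and stationary. Given $\chi$, it is a finite
product of independent factors of mean one. Hence $\E W_i=1$ and $|\xi(i)|_r=1$.

The pairs $(W_{i-1},\eps_i)$ form a stationary Markov chain. From any state it moves, with probability at least $\delta/2$ each, to
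$(1,1)$ and to $(1,-1)$. This is Doeblin's condition, and it implies geometric $\varphi$-mixing.

On the event $\chi_1=\dots=\chi_n=0$ we have $W_{i-1}=W_0Z_{i-1}$ for $1\le i\le n$, so the polynomial equals
$W_0^{1/p}Q^0$. This event, $W_0$ and $Q^0$ are independent. The $p$-th absolute moment of the polynomial is therefore at least
$(1-\delta)^n\,\E|Q^0|^p$. It remains to take $\delta$ small. \hfill$\Box$

\section{Exponential bounds for the tails.}

Fix $\lambda>0$. Let $T(x)$ be the supremum of $\Prob(|Q(d,n,b)|\ge x)$ over all $n$, all $b$ with $\|b\|=1$, and all
martingale differences such that
\begin{equation}\label{weib}
\Prob(|\xi(i,m)|>t)\le\exp(-t^\lambda)\qquad\mbox{for all } t\ge0,\ i,\ m .
\end{equation}

\head{Theorem 4.1.} {\it Let $\nu=2\lambda/(d(\lambda+2))$. There are positive constants $C_1,C_2,x_0$,
depending only on $d$ and $\lambda$, such that}
$$
\exp(-C_1x^\nu)\le T(x)\le\exp(-C_2x^\nu),\qquad x\ge x_0 .
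$$

\head{Proof.} Note that $1/\nu=d/2+d/\lambda$. By (\ref{weib}), $\mu_m(r)\le\Gamma(1+r/\lambda)^{1/r}$. So (\ref{exact}) gives
$|Q(d,n,b)|_p\le C_3p^{1/\nu}$ for all $p\ge2$. Markov's inequality with $p=(x/(eC_3))^\nu$ yields $T(x)\le e^{-p}$ as soon as $p\ge2$.

For the lower bound, let $H$ be an event of probability $e^{-n}$, independent of the signs $\eps_i$ and revealed at time one. Put
$\xi(i,m)=n^{1/\lambda}1_H\,\eps_i$ and $b\equiv\binom nd^{-1/2}$. Then (\ref{weib}) holds. With probability $(2e)^{-n}$, the event $H$ occurs
and $\eps_1=\dots=\eps_n=1$. In that case
$$
Q(d,n,b)=\binom nd^{1/2}n^{d/\lambda}\ge d^{-d/2}n^{1/\nu}.
$$
Take the least $n\ge d$ for which the right side is at least $x$. \hfill$\Box$

\vspace{3mm}
For $d=1$ this exponent, and examples supported on a rare event, are known from Lesigne and Voln\'y \cite{LV} and
Fan, Grama and Liu \cite{FGL}. Theorem 4.1 of \cite{OS} states the exponent $\lambda/(d\lambda+1)$, with a logarithmic factor.
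Our exponent is larger when $\lambda>2-2/d$. When $\lambda<2-2/d$, the lower bound above shows that the statement in \cite{OS} cannot hold.
The proof given there counts the growth of $\mu_m$ once instead of $d$ times.

\section{Concluding remarks.}

\head{A. Equal coefficients.} The optimal coefficients in step 3 are not constant, but constant ones lose little when $p$ is large. Let
$R(d,n)=\sum_{\vec i\in I(d,n)}\xi(\vec i)$, and take the example (\ref{ex}) with $p_m=r$ and $h_j^2=\min(1,r/j)$. Then
\begin{equation}\label{equal}
\liminf_{n\to\infty}\binom nd^{-1/2}|R(d,n)|_p\ge\binom{r-1}d^{1/2}\Big(1-\frac1{(2p-1)^2}\Big)^{d/2}.
\end{equation}

To prove this, let $T_k(n)$ be the sum of the products of step 3, without squaring. By (\ref{dual}), $|R(d,n)|_p\ge T_d(n)$. As in (\ref{rec}),
$$
T_k(n)=A_n(k)T_k(n-1)+B_n(k)T_{k-1}(n-1).
$$
With $\alpha_k=1-k/r$ we have $A_n(k)=1-k\alpha_k/(2n)+O(n^{-2})$ and $B_n(k)\sim\alpha_k\sqrt{r/n}$. Thus
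$L_n=\prod_{j\le n}A_j(k)$ is asymptotic to a positive multiple of $n^{-k\alpha_k/2}$, and
$$
T_k(n)=L_n\sum_{j=k}^nB_j(k)\,T_{k-1}(j-1)/L_j .
$$
By induction $T_k(n)\sim\ell_kn^{k/2}$, where $\ell_0=1$ and
$\ell_k=2\alpha_k\sqrt r\,\ell_{k-1}/(k(1+\alpha_k))$. Hence
$$
d!\,\ell_d^2=\binom{r-1}d\prod_{k=1}^d\frac{4\alpha_k}{(1+\alpha_k)^2}.
$$
Since $1-1/p\le\alpha_k\le1$, each factor in the product is at least $1-(2p-1)^{-2}$. This gives (\ref{equal}).

\head{B. The order of the moments cannot be lowered.} Suppose that $\sum_m1/p_m>1/p$. Take $n=d$, $b=1$ and
$\xi(i,m)=\Prob(H)^{-1/p_m}1_H\,\eps_i$, with $H$ independent of the signs. Then $\mu_m(p_m)=1$, while
$|Q|_p\to\infty$ as $\Prob(H)\to0$. In particular, $dp$ in (\ref{problem}) cannot be replaced by a smaller exponent.

\head{C. Predictable coefficients.} The question of predictable coefficients is raised in \cite[Section 5]{OS}. Theorem 2.1
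answers it for coefficients of the form $b(\vec i)\prod_m\eta(i_m,m)$, where $b$ is non-random and $\eta(i,m)$ is $F(i-1)$-measurable.
Let $p_m',p_m''$ be finite and positive, with $1/p_m'+1/p_m''=1/p_m$. The products $\eta(i,m)\xi(i,m)$ are again martingale differences, so
$$
\Big|\sum_{\vec i}b(\vec i)\,\xi(\vec i)\prod_m\eta(i_m,m)\Big|_p
\le\Pi_d^{1/2}\,\|b\|\prod_m\Big(\mu_m(p_m')\,\sup_i|\eta(i,m)|_{p_m''}\Big).
$$
The constant is exact uniformly in $n$: take $\xi(i,m)=Z_{i-1}^{1/p_m'}\eps_i$ and $\eta(i,m)=Z_{i-1}^{1/p_m''}$ in step 5.

\head{D. What remains open.} For finite $n$, Theorem 2.2 determines $K(p;d,n)$ only up to the value of $\tau\in[1/2,3]$.
The endpoint $1/2$ is attained when $d=1$ and $p=2$. We have not found the best replacement for $3$.

\end{document}
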